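\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{Concentration of Energy on a Single Agent\\ in Strings with Decaying Formation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The collisionless formation controller of Choi, Kalise and Peters is studied for long strings with a common desired clearance, singularity exponent $\alpha>1$ and control exponent $1/2<\beta\le 1$. For $N$ agents starting in formation with speeds at most $V$, the energy estimate bounds all later speeds, relative to the mean, by $V\sqrt N$. We show that this order is attained. Given $\eps>0$, for every sufficiently large $V$ and all large $N$, we construct such initial data for which a single agent acquires at least the fraction $1-2^{1-2\beta}-\eps$ of the energy of the whole string. That agent then undergoes a deceleration of order at least $N^{1+1/(2\alpha-2)}$. The same holds for arbitrarily small $V$ if two gaps are initially stretched by a large amount independent of $N$. The initial state of one agent is tuned, and no external disturbance is applied.
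\end{abstract}

\section{Introduction}

Large groups of autonomous agents are usually governed by local interaction laws, and a basic question is which guarantees survive as the group grows. In the Cucker--Smale model \cite{cs} each agent relaxes its velocity towards those of the others, so no speed ever exceeds the largest initial one, whatever the number of agents. A strongly singular communication weight also rules out collisions \cite{ccmp}; see \cite{jkls} for recent work on general digraphs. To prescribe the final pattern one adds a position feedback \cite{ckpp}, and the maximum principle for velocities is then lost.

In this work we consider the string of Choi, Kalise and Peters \cite{ckp}. Neighbouring agents on the line align their velocities with weight $r^{-\alpha}$, where $r$ is their clearance, and respond to a spacing error $e$ with the force $e(1+e^2)^{-\beta}$. It is proved in \cite{ckp} that ordered strings never collide if $\alpha\ge1$, and that they always flock if moreover $\beta\le1$. The dependence on the number $N$ of agents is proposed there for further study. Velocities are controlled in \cite{ckp} through the total energy. For a string that starts in formation with speeds at most $V$, this gives
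\begin{equation}\label{eq:upper}
|v_i(t)-v_c|\le V\sqrt N,
\end{equation}
where $v_c$ is the mean velocity. This bound looks wasteful. To approach it, a damped system would have to collect energy spread evenly over $N$ agents and hand a fixed part of it to one of them.

Our main contribution is to show that this happens. Let $\alpha>1$ and $1/2<\beta\le1$, so that flocking is unconditional and the position feedback decays at large errors, and let all links have the same desired clearance. For any $\kappa'<1-2^{1-2\beta}$, any sufficiently large $V$ and all large $N$, we find data in exact formation, with speeds at most $V$, for which one agent reaches the speed $V\sqrt{\kappa'N}$. Thus \eqref{eq:upper} can be improved by a constant factor at most, and no velocity moment of order above two is bounded uniformly in $N$ and $t$. The fast agent is then braked with a deceleration of order at least $N^{1+1/(2\alpha-2)}$. Any $V>0$ will do if the two central gaps start with a large error independent of $N$.

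The construction is a slingshot. The two halves of the string move apart and leave the middle agent behind. Almost all their kinetic energy passes into the two links attached to this agent. Since the force decays, the middle position is unstable, and we tune the initial state of the agent so that it stays balanced until the halves have nearly stopped. It then falls towards one of them. The link potential is concave at large errors, so one link of double length stores less energy than two, and the agent receives the difference. The main difficulty is that each half is a long nonlinear chain whose own links may break. We do not exclude this. Instead we show that each half receives too little internal energy to deform on the scale of the central gaps.

Lower bounds for platoons have mostly concerned external disturbances. See \cite{sph,bh} for linear controllers, and \cite{fs} for the growth of spacing errors under general homogeneous discrete-time controllers. Bounds independent of $N$ are known for linear passive chains driven at one end \cite{ys}, and for nonlinear platoons coupled to a leader \cite{mrs}. For a different control law, it is observed in \cite{tbb} that offsets accumulating from link to link can produce velocity deviations of order $\sqrt N$ over a range of lengths. In our example the system is isolated and its energy decreases. We know of no earlier lower bound on peak velocities that grows with $N$ for the model of \cite{ckp}.

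The closest precedent for the mechanism is the work of Allman, Betz and Hairer \cite{abh}. They study towards which side the middle one of three particles falls when a noisy chain with a finite-range potential is stretched. That softening potentials favour a single long link is classical in discrete fracture \cite{bdg}. Our balancing step is a shooting argument in the spirit of Wa\.zewski \cite{waz}, and we write the damping as a time derivative, as in \cite{pego,ckp}.

Section \ref{sec:prelim} introduces the model, the initial data and two elementary lemmas. In Section \ref{sec:sep} we follow the separation of the halves and balance the middle agent. The concentration theorem is proved in Section \ref{sec:conc}. Section \ref{sec:brake} gives the bound on the deceleration and some concluding remarks.

\section{Problem description and preliminary results}\label{sec:prelim}

Consider agents $x_1<\dots<x_N$ with barrier distances $\delta_i>0$ and desired clearance $d>0$. The spacing errors are $e_i=x_{i+1}-x_i-\delta_i-d$, and a collision means $e_i=-d$. The closed loop of \cite{ckp}, with $z_i=-(\delta_i+d)$ in the notation used there, is
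\begin{equation}\label{eq:sys}
\dot x_i=v_i,\qquad \dot v_i=S_i-S_{i-1},\qquad S_i=\sigma(e_i)+\psi(d+e_i)\,\dot e_i\quad(1\le i<N),
\end{equation}
where $S_0=S_N=0$, $\psi(r)=r^{-\alpha}$ and $\sigma(e)=e(1+e^2)^{-\beta}$. Throughout the paper
\[
\alpha>1,\qquad \tfrac12<\beta\le1,\qquad p:=2-2\beta\in[0,1),\qquad \kappa:=1-2^{p-1}\in(0,\tfrac12].
\]
In particular $|\sigma|\le1$. We set
\[
W(e)=\int_0^e\sigma(r)\,dr,\qquad \Theta(e)=\frac{(d+e)^{1-\alpha}}{\alpha-1},\qquad\text{so that}\qquad S_i=\sigma(e_i)-\frac{d}{dt}\Theta(e_i).
\]
The function $W$ is even, and $W^{-1}$ denotes its inverse on $[0,\infty)$.

By \cite[Lemma 1]{ckp}, the mean velocity $v_c$ is constant, and
\begin{equation}\label{eq:energy}
E=\frac12\sum_i(v_i-v_c)^2+\sum_iW(e_i)\qquad\text{satisfies}\qquad \dot E=-\sum_i\psi(d+e_i)\,\dot e_i^2 .
\end{equation}
Solutions with all $e_i(0)>-d$ are global, smooth and free of collisions \cite[Theorem 1]{ckp}. Indeed, the velocities are bounded and $v_1+\dots+v_i+\Theta(e_i)$ has derivative $\sigma(e_i)$, so $\Theta(e_i)$ cannot blow up.

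\begin{lemma}\label{lem:W}
The functions $\sigma$ and $W$ have the following properties.
\begin{itemize}
\item[(i)] If $e\ge0$, then $e\sigma(e)\le2W(e)$. If also $|e'-e|\le\zeta e$ with $0\le\zeta\le1/2$, then
\[
|\sigma(e')-\sigma(e)|\le2\zeta\sigma(e),\qquad |W(e')-W(e)|\le3\zeta W(e).
\]
\item[(ii)] There is $b\ge1$ such that $e^{\beta-1/2}\sigma(e)$ and $W(e)/e$ decrease on $[b,\infty)$.
\item[(iii)] As $e\to\infty$, we have $W(e)\to\infty$, $W(e)/e\to0$, and $W(\lambda e)/W(e)\to\lambda^p$ for each $\lambda>0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $e>0$ we have $e\sigma'/\sigma=1-2\beta e^2/(1+e^2)\in[-1,1]$. Hence $\sigma(e)/e$ decreases, which gives $0\le eW'/W\le2$. Integrating these two bounds on logarithmic derivatives proves (i). Next, $W(e)=((1+e^2)^{p/2}-1)/p$ if $p>0$, and $W(e)=\frac12\log(1+e^2)$ if $p=0$. This gives (iii). Finally, (ii) follows from $e\sigma'/\sigma\to1-2\beta$ and $eW'/W\to p<1$.
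\end{proof}

We now describe the initial data. Let $k=\lceil N/2\rceil$. The $n_-=k-1$ agents before agent $k$ form the left block, and the $n_+=N-k$ agents after it form the right block. For $V>0$, $L\ge0$ and $|\mu|<1$, take
\begin{equation}\label{eq:data}
v_i(0)=Vs_i,\qquad e_i(0)=L(s_{i+1}-s_i),\qquad
s_i=\begin{cases}-1,&i<k,\\ \mu,&i=k,\\ 1,&i>k.\end{cases}
\end{equation}
All speeds are at most $V$. Only the two central links have an error, which is at most $2L$, and for $L=0$ the formation is exact.

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with the other parameters fixed, and are uniform in $\mu$ and in time. We always take $N$ sufficiently large. Thus
\[
E(0)=K+O(1),\qquad K:=\tfrac12NV^2 .
\]
In the proofs we subtract $v_c$ from all velocities. We define the displacements $y_i$ by $y_{i+1}-y_i=e_i$ and $\sum y_i=0$, so that $\dot y_i=v_i$.

We use two descriptions of the motion. In the first, $Y_\pm$ is the mean of $y_i$ over a block, and
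\[
A_+=Y_+-y_k,\qquad A_-=y_k-Y_-,\qquad a_+=e_k,\qquad a_-=e_{k-1},\qquad \ell_\pm=A_\pm-a_\pm .
\]
Here $a_\pm$ are the central errors, $A_\pm$ are the values they would have if the blocks were rigid, and $\ell_\pm$ measure the deformation of the blocks. With $S_+=S_k$ and $S_-=S_{k-1}$, we have
\begin{equation}\label{eq:three}
n_+\ddot Y_+=-S_+,\qquad n_-\ddot Y_-=S_-,\qquad \dot v_k=S_+-S_- .
\end{equation}
Let $H_\pm$ be the internal energy of a block, that is, $\frac12\sum(v_i-\dot Y_\pm)^2$ over its agents plus $\sum W(e_i)$ over its links. With $H=H_++H_-$,
\begin{equation}\label{eq:split1}
E=\tfrac12n_+\dot Y_+^2+\tfrac12n_-\dot Y_-^2+\tfrac12v_k^2+W(a_+)+W(a_-)+H .
\end{equation}
Note that $\dot\ell_\pm=\pm(\dot Y_\pm-v_{k\pm1})$. From \eqref{eq:split1} and the energy balance of a single block we get
\begin{equation}\label{eq:basic}
|\dot Y_\pm|\le2V,\qquad v_k=O(\sqrt N),\qquad |\dot\ell_\pm|\le\sqrt{2H_\pm},\qquad \dot H_\pm\le S_\pm\dot\ell_\pm .
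\end{equation}

The second description isolates the initial mode. Let $\bar s=O(1/N)$ be the mean of $s$, and put
\[
q_i=s_i-\bar s,\qquad M=|q|^2\in[N-2,N],\qquad X=\frac{\langle q,y\rangle}{M},\qquad w=y-Xq,\qquad c_\pm=1\mp\mu .
\]
Then $X(0)=L$, $\dot X(0)=V$ and $w(0)=\dot w(0)=0$. Let $P$ be the sum of $W(e_i)$ over the non-central links, and let $G=\frac12|\dot w|^2+P$. Summation by parts and orthogonality give
\begin{equation}\label{eq:split2}
M\ddot X=-c_+S_+-c_-S_-,\qquad E=\tfrac12M\dot X^2+W(a_+)+W(a_-)+G .
\end{equation}
Since $q$ is constant on each block, $P\le H\le G$.

Finally, we write
\[
A_\pm=(1\mp g)B,\qquad B=\frac{A_++A_-}2,\qquad g=\frac{A_--A_+}{A_-+A_+},
\]
so that $g$ is the relative offset of the middle agent. We have $g(0)=\mu$. If $L=0$ this is understood by continuity, since $A_\pm(t)/t=\int_0^1\dot A_\pm(rt)\,dr$ is jointly continuous in $(t,\mu)$ and equals $c_\pm V$ at $t=0$. From $\sum q_i=0$ we find $MX=n_+(1-\bar s)A_++n_-(1+\bar s)A_-$, and hence
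\begin{equation}\label{eq:XB}
X=(1+O(1/N))B\qquad\text{whenever } A_\pm\ge0 .
\end{equation}

The next lemma bounds the deformation of a block by its energy, however its links behave.

\begin{lemma}\label{lem:def}
We always have $|\ell_\pm|\le bN+W^{-1}(H)$. If $G\le h$ on $[0,t]$, then $|\ell_\pm(t)|\le t\sqrt{2h}$, and for every integer $m\ge1$,
\begin{equation}\label{eq:trace}
|\ell_\pm(t)|\le b(m-1)+W^{-1}(h)+2t\sqrt{2h/m}.
\end{equation}
\end{lemma}

\begin{proof}
Let $r=W^{-1}(P)$. Every non-central link has $|e_i|\le r$. If $|e_i|>b$, then $|e_i|\le rW(e_i)/W(r)$ by Lemma \ref{lem:W}(ii). Therefore the sum of $|e_i|$ over any $j$ non-central links is at most $bj+W^{-1}(P)$. This proves the first bound. The second follows from \eqref{eq:basic} and $\ell_\pm(0)=0$.

For the third, let $\bar w_j$ be the mean of $w_{k+1},\dots,w_{k+j}$, so that $|\bar w_j(t)|\le t\sqrt{2h/j}$. With $j=\min\{m,n_+\}$, write
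\[
\ell_+=(\bar w_j-w_{k+1})+(\bar w_{n_+}-\bar w_j).
\]
Inside the block $w_{i+1}-w_i=e_i$, so the first bracket is at most $b(j-1)+W^{-1}(h)$ in absolute value. The second vanishes if $j=n_+$, and is otherwise at most $2t\sqrt{2h/m}$ in absolute value. The left block is treated in the same way.
\end{proof}

\section{Separation of the string into two blocks}\label{sec:sep}

In this section we show that the two central links can be loaded with nearly all the energy. We begin by fixing the constants. Let $0<\eps\le\kappa/1000$. Since $p<1$, we can choose $\theta\in(0,1)$ such that
\begin{equation}\label{eq:theta}
41\theta<\eps\,(\eta/8)^p,\qquad\text{where }\eta:=\theta/100 .
\end{equation}
In particular $\theta<\eps/41$. Put $h(X)=40\theta W(X)+64\Theta(0)^2$. By Lemma \ref{lem:W}(iii), for each $V'>0$ there is $X_1(V')>0$ such that
\begin{equation}\label{eq:X1}
h(X)\le41\theta W(X)\le W(\eta X/8),\qquad \frac{2}{\eps V'}\sqrt{\frac{16\,b\,h(X)}{\eta X}}\le\frac\eta4\qquad\text{for all }X\ge X_1(V').
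\end{equation}
Choose $V_0\ge1$ so large that
\begin{equation}\label{eq:V0}
\sqrt{2h(X_1(1))}\le\tfrac12\eta\eps V_0,\qquad 6\Theta(0)+\frac{6b}{\eps V_0}\le\eta\eps V_0 .
\end{equation}
For each $V>0$ choose $L_0(V)$ so large that
\begin{equation}\label{eq:L0}
L_0(V)\ge\max\{X_1(V),2b\},\qquad 6\Theta(L_0(V)/2)\le\eta\eps V .
\end{equation}
From now on $V$ and $L$ are fixed and satisfy one of the conditions
\[
\text{(A)}\quad L=0,\ V\ge V_0;\qquad\qquad \text{(B)}\quad V>0,\ L\ge L_0(V).
\]
We restrict $\mu$ to $|\mu|\le3\theta/4$, and define the target length $R>0$ by
\[
2W(R)=(1-\eps)K .
\]

\begin{lemma}\label{lem:exp}
There is a first time $\tau=\tau(\mu)\in(0,\infty)$ at which $|g|=\theta$ or $X=R$. On $(0,\tau]$ we have $B>0$ and
\[
\dot X\ge\eps V,\qquad |\ell_\pm|\le\eta B,\qquad |a_\pm-X|\le2\theta X,\qquad G\le h(X).
\]
\end{lemma}

\begin{proof}
Let $(0,\tau)$ be the maximal interval on which $|\ell_\pm|<\eta B$, $|g|<\theta$ and $X<R$. It is non-empty, because $\ell_\pm(0)=\dot\ell_\pm(0)=0$, $B(0)=L$ and $\dot B(0)=V$. On this interval $|a_\pm-B|\le(\theta+\eta)B$. By \eqref{eq:XB}, $X>0$ and $|a_\pm-X|\le2\theta X$. Since $c_++c_-=2$, Lemma \ref{lem:W}(i) gives
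\begin{equation}\label{eq:near}
\sum_\pm c_\pm\sigma(a_\pm)\le2(1+4\theta)\sigma(X),\qquad \sum_\pm W(a_\pm)\ge2(1-6\theta)W(X).
\end{equation}

\emph{(The blocks keep separating.)} Put $U=\dot X-M^{-1}\sum_\pm c_\pm\Theta(a_\pm)$. Then $U\le\dot X$, $U(0)=V+O(1/N)$ and $M\dot U=-\sum_\pm c_\pm\sigma(a_\pm)$. As long as $U>0$,
\[
\frac{d}{dt}\,\tfrac12MU^2\ge-2(1+4\theta)\sigma(X)\dot X,
\]
and therefore
\[
\tfrac12MU^2\ge K-O(1)-(1+4\theta)(1-\eps)K\ge\tfrac12\eps K .
\]
So $U$ never vanishes, and $\dot X\ge U\ge\eps V$. It follows that $\tau<\infty$ and $t\le X(t)/(\eps V)$.

\emph{(Little energy enters the other modes.)} By \eqref{eq:energy} and \eqref{eq:split2},
\[
\frac{d}{dt}\Big(G+\sum_\pm W(a_\pm)\Big)\le\sum_\pm\Big(c_\pm\sigma(a_\pm)\dot X+\psi(d+a_\pm)\,\dot a_\pm(c_\pm\dot X-\dot a_\pm)\Big).
\]
We have $|c_\pm\dot X-\dot a_\pm|=|\dot w_{k\pm1}-\dot w_k|\le2\sqrt G$, and thus
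\[
\dot a_\pm(c_\pm\dot X-\dot a_\pm)\le c_\pm\dot X(c_\pm\dot X-\dot a_\pm)\le2c_\pm\dot X\sqrt G .
\]
Hence the terms with $\psi$ add up to at most $4\sqrt G\,\psi(d+X/2)\dot X$. Initially $G=0$ and $W(a_\pm)\le(1+3\theta)W(L)$. Integrating, and using \eqref{eq:near}, we obtain
\[
G(t)\le20\theta W(X(t))+8\Theta(0)\sqrt{G^*(t)},\qquad G^*(t):=\max_{[0,t]}G .
\]
The right-hand side is non-decreasing in $t$, so it also bounds $G^*(t)$. Young's inequality gives $G^*(t)\le h(X(t))$.

\emph{(The blocks deform little.)} Write $X_1=X_1(1)$ in case (A) and $X_1=X_1(V)$ in case (B). If $X\ge X_1$, we apply \eqref{eq:trace} with $m=\lceil\eta X/(8b)\rceil$. By \eqref{eq:X1},
\[
|\ell_\pm|\le\frac{\eta X}8+\frac{\eta X}8+\frac{\eta X}4=\frac{\eta X}2 .
\]
If $X<X_1$, we are in case (A), and $|\ell_\pm|\le t\sqrt{2h(X_1)}\le\eta X/2$ by \eqref{eq:V0}. In view of \eqref{eq:XB}, the inequality $|\ell_\pm|<\eta B$ still holds at $\tau$. Therefore $|g(\tau)|=\theta$ or $X(\tau)=R$.
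\end{proof}

We next show that once the middle agent has drifted to one side, it does not return. For $\theta/20\le\gamma\le\theta/4$, let
\begin{equation}\label{eq:f}
f_\gamma=2(g-\gamma)B=2y_k-(1+\gamma)Y_+-(1-\gamma)Y_- .
\end{equation}
By \eqref{eq:three},
\begin{equation}\label{eq:fdd}
\frac{d}{dt}\Big(\dot f_\gamma+\lambda_+\Theta(a_+)-\lambda_-\Theta(a_-)\Big)=\lambda_+\sigma(a_+)-\lambda_-\sigma(a_-),\qquad \lambda_\pm=2+\frac{1\pm\gamma}{n_\pm}.
\end{equation}
Since $|n_+-n_-|\le1$, we have $2\le\lambda_-\le\lambda_+\le3$ for large $N$. The right-hand side of \eqref{eq:fdd} is therefore non-negative if $a_-\ge a_+\ge b$, and it is at least $-3$ if $a_+\ge0$.

\begin{lemma}\label{lem:noreturn}
Let $\theta/20\le\gamma\le\theta/4$ and $t_*\in[0,\tau]$. If $g(t_*)\ge3\gamma$, then $g>\gamma$ and $\dot f_\gamma\ge\gamma\eps V/2$ on $[t_*,\tau]$. If $g(t_*)\le-3\gamma$, then $g<-\gamma$ on $[t_*,\tau]$.
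\end{lemma}

\begin{proof}
By reflection it suffices to prove the first statement. Consider a subinterval of $[0,\tau]$ on which $g\ge\gamma$. There $a_--a_+\ge2(\gamma-\eta)B\ge0$. Moreover $a_\pm\ge X/2\ge L/2$, so $0\le\Theta(a_\pm)\le\Theta(L/2)$. The inequality $a_+<b$ forces $X<2b$. This never happens in case (B), and it holds for a time at most $2b/(\eps V)$ in case (A). Hence \eqref{eq:fdd}, \eqref{eq:V0} and \eqref{eq:L0} give
\begin{equation}\label{eq:almost}
\dot f_\gamma(t')\ge\dot f_\gamma(t)-\eta\eps V\qquad\text{for all } t\le t'\text{ in the subinterval.}
\end{equation}

Let $I$ be the component of $\{t\in[0,\tau]:g(t)>\gamma\}$ containing $t_*$, and let $t_0=\inf I$. We claim that $\dot f_\gamma\ge\gamma\eps V$ somewhere in $[t_0,t_*]$. If $t_0=0$ and $\mu\ge2\gamma$, this holds because $\dot f_\gamma(0)=2(\mu-\gamma)V$. Otherwise $g(t_0)\le2\gamma$ and $t_0<t_*$. Since $X$ increases, \eqref{eq:XB} then yields
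\[
f_\gamma(t_*)-f_\gamma(t_0)\ge4\gamma B(t_*)-2\gamma B(t_0)\ge\gamma X(t_*)\ge\gamma\eps Vt_*,
\]
and the claim follows from the mean value theorem.

By \eqref{eq:almost} and $\eta\le\gamma/5$, we get $\dot f_\gamma\ge\gamma\eps V/2$ on $I\cap[t_*,\tau]$. Thus $f_\gamma$ cannot return to zero, and $I$ contains $[t_*,\tau]$.
\end{proof}

\begin{proposition}\label{prop:shoot}
There is $\mu\in[-3\theta/4,3\theta/4]$ such that, at the time $\tau=\tau(\mu)$,
\[
X=R,\qquad g=\theta/5,\qquad \dot f_{\theta/15}\ge\theta\eps V/30,\qquad H\le21\theta K .
\]
\end{proposition}

\begin{proof}
Let $\chi(\mu)$ be the point of $[-\theta/4,\theta/4]$ nearest to $g(\tau(\mu))$. Lemma \ref{lem:noreturn} with $\gamma=\theta/4$ and $t_*=0$ gives $\chi(\pm3\theta/4)=\pm\theta/4$.

We check that $\chi$ is continuous at each $\mu_0$. Suppose first that $|g(\tau)|<\theta$ for $\mu_0$. Then $|g|<\theta$ on $[0,\tau]$, and $X$ crosses $R$ at $\tau$ with positive speed. By continuous dependence on the data, $\tau$ and $g(\tau)$ are continuous at $\mu_0$. Suppose next that $g(\tau)=\theta$, and pick $t_*<\tau$ with $g(t_*)>3\theta/4$. For $\mu$ near $\mu_0$ we still have $t_*<\tau(\mu)$ and $g(t_*)>3\theta/4$, so $\chi(\mu)=\theta/4$ by Lemma \ref{lem:noreturn}. The case $g(\tau)=-\theta$ is symmetric.

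Hence $\chi(\mu)=\theta/5$ for some $\mu$. For this value $g(\tau)=\theta/5$, and so $X(\tau)=R$. The bound on $\dot f_{\theta/15}$ is Lemma \ref{lem:noreturn} with $t_*=\tau$. Finally, $H\le G\le h(R)\le41\theta W(R)\le21\theta K$.
\end{proof}

\section{Concentration of energy on a single agent}\label{sec:conc}

With both central links loaded and the middle agent off centre, we can follow its fall. This gives our main result.

\begin{theorem}\label{thm:main}
Let $\alpha>1$, $1/2<\beta\le1$, $d>0$, $\kappa=1-2^{1-2\beta}$ and $0<\eps\le\kappa/1000$. There are a constant $V_0$ and a function $L_0$, depending only on $\alpha,\beta,d,\eps$, with the following property. Suppose that either
\[
\text{\rm(A)}\quad L=0,\ V\ge V_0,\qquad\text{or}\qquad\text{\rm(B)}\quad V>0,\ L\ge L_0(V).
\]
Then for every sufficiently large $N$ there are $\mu\in(-1,1)$ and $t_1>0$ such that the solution of \eqref{eq:sys} with data \eqref{eq:data}, whose initial energy is $\frac12NV^2+O(1)$, satisfies
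\[
v_k(t_1)-v_c\ge V\sqrt{(\kappa-2\eps)N}.
\]
\end{theorem}

\begin{proof}
Take $\mu$ and $\tau$ from Proposition \ref{prop:shoot}. Put $\gamma=\theta/15$ and $f=f_\gamma$, and define $\rho>0$ by $W(\rho)=\eps K$. By Lemma \ref{lem:W}(iii) and \eqref{eq:theta}, we have $N=o(\rho)$ and $W(\eta\rho/8)\ge41\theta K$. The first bound of Lemma \ref{lem:def} therefore shows that
\begin{equation}\label{eq:Hl}
H\le25\theta K\quad\Longrightarrow\quad|\ell_\pm|\le\eta\rho/4 .
\end{equation}
Also $|A_\pm(\tau)-R|\le\theta R$ by \eqref{eq:XB}, so $A_+(\tau)>\rho$ by Lemma \ref{lem:W}(i). Thus there is a maximal non-empty interval $[\tau,t_1)$ on which
\begin{equation}\label{eq:boot}
A_+>\rho,\qquad f>0,\qquad |\ell_\pm|<\eta\rho .
\end{equation}
All estimates below are on this interval.

\emph{(The agent keeps falling.)} We have $B>A_+>\rho$, $g>\gamma$ and $2\eta\le\gamma$. Hence $a_+\le B$ and $a_--a_+\ge2\gamma B-2\eta\rho\ge\gamma B$. Consequently
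\begin{equation}\label{eq:order}
a_-\ge(1+\gamma)a_+,\qquad a_+\ge\rho/2\ge b,\qquad \Theta(a_\pm)=o(1).
\end{equation}
By \eqref{eq:fdd}, $\dot f\ge\dot f(\tau)-o(1)>0$. So $f\ge f(\tau)>0$, and \eqref{eq:f} and \eqref{eq:basic} give $v_k\ge-2V$. Therefore
\begin{equation}\label{eq:vk}
|v_k|\le v_k+4V\le-\dot A_++6V .
\end{equation}

\emph{(The total impulse is small.)} Let $\pi=v_k+\Theta(a_+)-\Theta(a_-)=v_k+o(1)$. By \eqref{eq:order} and Lemma \ref{lem:W}(ii),
\[
\dot\pi=\sigma(a_+)-\sigma(a_-)\ge\big(1-(1+\gamma)^{1/2-\beta}\big)\sigma(a_+).
\]
Since $\pi=O(\sqrt N)$, it follows that
\begin{equation}\label{eq:impulse}
\int_\tau^{t_1}\sigma(a_+)\,dt=O(\sqrt N).
\end{equation}
As $a_+$ stays in the compact interval $[b,W^{-1}(E(0))]$, this implies $t_1<\infty$. By \eqref{eq:three} and \eqref{eq:order}, the momenta $n_\pm\dot Y_\pm$ change by $O(\sqrt N)$. So do the energies $\frac12n_\pm\dot Y_\pm^2$, because $|\dot Y_\pm|\le2V$. We also note that $\sigma(a_-)$, $\sigma(A_\pm)$ and $\sigma(2B)$ are all at most $2\sigma(a_+)$.

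\emph{(The agent and its two links keep their energy.)} Let $F=\frac12\pi^2+W(A_+)+W(A_-)$. Then
\[
\dot F=v_k\big(\sigma(a_+)-\sigma(A_+)-\sigma(a_-)+\sigma(A_-)\big)+(\pi-v_k)\dot\pi+\sigma(A_+)\dot Y_+-\sigma(A_-)\dot Y_- .
\]
Since $|a_\pm-A_\pm|\le\eta A_\pm$, Lemma \ref{lem:W} gives $|\sigma(a_\pm)-\sigma(A_\pm)|\le2\eta\sigma(A_+)$. Using \eqref{eq:vk}, we find
\[
|\dot F|\le-4\eta\frac{d}{dt}W(A_+)+O(\sigma(a_+)).
\]
By \eqref{eq:impulse},
\begin{equation}\label{eq:F}
|F(t)-F(\tau)|\le4\eta W(A_+(\tau))+O(\sqrt N)\le\theta K .
\end{equation}
Moreover $|A_\pm-a_\pm|\le2\eta a_\pm$, so Lemma \ref{lem:W}(i) yields
\[
\Big|F-\tfrac12v_k^2-W(a_+)-W(a_-)\Big|\le6\eta E(0)+o(\sqrt N)\le\theta K .
\]
We now compare \eqref{eq:split1} at the times $t$ and $\tau$. Since $E$ does not increase,
\begin{equation}\label{eq:H}
H(t)\le H(\tau)+3\theta K+O(\sqrt N)\le25\theta K .
\end{equation}
By \eqref{eq:Hl} and $f\ge f(\tau)$, the last two conditions in \eqref{eq:boot} still hold at $t_1$. Hence $A_+(t_1)=\rho$.

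\emph{(The final speed.)} We have $\frac{d}{dt}W(2B)=\sigma(2B)(\dot Y_+-\dot Y_-)=O(\sigma(a_+))$. Thus, by \eqref{eq:impulse}, \eqref{eq:XB} and Lemma \ref{lem:W},
\[
W(A_-(t_1))\le W(2B(t_1))\le W(2B(\tau))+O(\sqrt N)=2^pW(R)+o(N).
\]
On the other hand, $F(\tau)\ge2(1-3\theta)W(R)$. Together with \eqref{eq:F}, this gives
\begin{align*}
\tfrac12v_k(t_1)^2&\ge(2-2^p-6\theta)W(R)-\theta K-W(\rho)-o(N)\\
&\ge\big(\kappa(1-\eps)-4\theta-\eps-o(1)\big)K\ \ge\ (\kappa-2\eps)K,
\end{align*}
where we used $\kappa\le1/2$ and $\theta<\eps/41$. Since $v_k\ge-2V$, the velocity $v_k(t_1)$ is positive, and the proof is complete.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $\alpha,\beta,d,\eps$ be as in Theorem \ref{thm:main}, and let $V\ge V_0$. Below, suprema are taken over $t\ge0$ and over all initial data with $e_i(0)=0$ and $|v_i(0)|\le V$ for every $i$. For all large $N$,
\[
\sqrt{\kappa-2\eps}\;V\sqrt N\le\sup\max_i|v_i(t)-v_c|\le V\sqrt N,
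\]
and for every $r\ge2$,
\[
(\kappa-2\eps)^{r/2}\,V^rN^{r/2-1}\le\sup\frac1N\sum_i|v_i(t)-v_c|^r\le V^rN^{r/2-1}.
\]
\end{corollary}

\begin{proof}
The lower bounds follow from case (A) of Theorem \ref{thm:main}. The upper bounds follow from $\sum_i(v_i-v_c)^2\le2E(0)\le NV^2$.
\end{proof}

\begin{remark}
The peak comes late. Since $\dot X\le2V$ by \eqref{eq:split2}, we have $t_1\ge(R-L)/(2V)$. Here $R$ is of order $N^{1/(2-2\beta)}$ if $\beta<1$, and exponentially large in $N$ if $\beta=1$. An analysis on a fixed time interval as $N\to\infty$ would not detect it.
\end{remark}

\section{Peak deceleration}\label{sec:brake}

The singular interaction prevents the fast agent from hitting its neighbour. We conclude by estimating the input that this requires.

\begin{theorem}\label{thm:brake}
Under the assumptions of Theorem \ref{thm:main}, and for all large $N$, the solution constructed there satisfies
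\[
-\dot v_k(t_2)\ge c\,(NV^2)^{1+\frac1{2(\alpha-1)}}
\]
at some time $t_2>t_1$, where $c>0$ depends only on $\alpha$ and $\beta$.
\end{theorem}

\begin{proof}
Put $\nu=v_k(t_1)$, so that $\nu^2\ge\kappa K\ge1000\,\eps K$, and put $a_*=a_+(t_1)$. By the previous proof, at the time $t_1$ we have
\[
W(a_*)\le2\eps K,\qquad a_-\ge a_*\ge\rho/2,\qquad H\le\eps K .
\]
By \eqref{eq:basic}, $|v_{k\pm1}(t_1)|\le2V+\sqrt{2\eps K}\le\nu/20$. Hence there is a maximal non-empty interval $[t_1,t_2)$ on which
\[
\dot a_+<-\nu/2,\qquad \dot a_->\nu/2,\qquad \Theta(a_+)<\nu/16 .
\]
Since $a_+>-d$, its length is at most $2(a_*+d)/\nu$. Integrating over it, and using Lemma \ref{lem:W}, we obtain
\begin{align*}
\int|\sigma(a_+)|\,dt&\le\frac2\nu\big(W(a_*)+W(d)\big)\le\frac{4\eps K+O(1)}\nu,\\
\int\sigma(a_-)\,dt&\le\frac2\nu(a_*+d)\,\sigma(a_*)\le\frac{8\eps K+O(1)}\nu .
\end{align*}
The functions $\Theta(a_+)$ and $\Theta(a_-)$ are monotone, and vary by at most $\nu/16$ and $o(1)$ respectively. Thus
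\[
J:=\int_{t_1}^{t_2}\big(|S_+|+|S_-|\big)\,dt\le\frac\nu{16}+\frac{12\eps K}\nu+o(1)\le\frac\nu{10}.
\]
By \eqref{eq:basic}, $\dot H_\pm\le|S_\pm|\sqrt{2H_\pm}$, so $\sqrt{2H_\pm}\le\sqrt{2\eps K}+J$ and $|v_{k\pm1}|\le\nu/20+J$. Also $v_k\ge\nu-J$. Therefore $-\dot a_+\ge3\nu/4$ and $\dot a_-\ge3\nu/4$ on $[t_1,t_2]$.

It follows that $\Theta(a_+(t_2))=\nu/16$, that is,
\[
\psi(d+a_+(t_2))=\Big(\frac{(\alpha-1)\nu}{16}\Big)^{\alpha/(\alpha-1)}.
\]
Since $S_-\ge0$ and $|\sigma|\le1$,
\[
-\dot v_k(t_2)=S_--S_+\ge\frac{3\nu}4\Big(\frac{(\alpha-1)\nu}{16}\Big)^{\alpha/(\alpha-1)}-1 .
\]
The result follows from $\nu^2\ge\kappa NV^2/2$.
\end{proof}

\begin{remark}
The first numerical experiment of \cite{ckp} uses five agents with $\alpha=2.1$ and $\beta=0.8$. For these exponents $\kappa=1-2^{-0.6}>0.34$. In a long string, one agent can thus take more than a third of the initial energy, reach the speed $0.58\,V\sqrt N$, and then decelerate at a rate of order at least $N^{16/11}$.
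\end{remark}

\begin{remark}
The damping on the non-central links entered our estimates only through its sign. Both theorems remain true, with the same constants, if $\psi$ is multiplied on those links by arbitrary positive gains, even gains that grow with $N$.
\end{remark}

\subsection*{Conclusions}

For $\alpha>1$ and $1/2<\beta\le1$, the energy estimate gives the true order of the worst-case speed in a string that starts in formation with a sufficiently large speed bound. Collision avoidance and flocking hold for every length, but the speeds and inputs along the way admit no bound independent of the length.

These are worst-case statements. The value of $\mu$ is tuned, and we give no estimate for the size of the set of data that behave in this way. Our data are bounded independently of $N$, but they are not small in both position and velocity, so string stability under small perturbations is not decided here. We do not claim that the fraction $\kappa$ or the exponent in Theorem \ref{thm:brake} is optimal, and the cases $\alpha=1$, $\beta\le1/2$ and $\beta>1$ are not treated.

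\end{document}
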